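# Why Can Decentralized Control Outperform Centralized? An Elementary Proof for Single Integrators on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Jovanović, and Schenato identified a trade-off between connectivity and latency in noisy consensus networks. Their analytical result concerns continuous-time single integrators on a ring with near-optimal uniform gains. If the delay is increasing and sublinear in the number of hops, the steady-state variance is the sum of a decreasing network cost and an increasing latency cost. We give a short and complete proof of this result, including the monotonicity claims that were stated without proof. The argument uses one partial fraction expansion, one scalar inequality, and the traces of products of two or three averaging matrices. For the same model and gains, we also show that linear delay growth makes the best number of hops of order $\sqrt N$, where $N$ is the number of agents.

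*Index Terms:* Consensus, controller architecture, delay systems, minimum-variance control.

## I. Introduction

Adding links to a networked controller gives each agent more information. If the links share a channel, it also makes that information older. Ballotta, Jovanović, and Schenato [1] showed that the second effect can dominate, so that a sparse controller achieves a smaller variance than the centralized one.

**Related work on delayed consensus** treats the delay as fixed. Küchler and Mensch [3] computed the stationary variance of the scalar stochastic delay equation. Hunt, Korniss, and Szymanski [4] studied the smallest variance attainable in a network. Ghaedsharaf et al. [5] proved that the variance is convex in the gains and is minimized by a uniformly weighted complete graph. Limitations of local feedback without delays are analyzed in [6].

**Related work on architecture-dependent delays** includes [7] and [8], which address the convergence rate. The closest works are [1] and its companion report [2]. The later paper [9] studies how a given delay shapes the optimal gains of spatially invariant systems.

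**Addressed Problem.** The main analytical result of [1], in its Section V-A, concerns single integrators on a ring with near-optimal gains. It writes the variance with $n$ hops and delay $f(n)$ as

$$
J_{\rm tot}(n)=f(n)V(n)=J_{\rm network}(n)+J_{\rm latency}(n). \tag{I.1}
$$

The identities follow from scaling. The substance is that $V$ decreases, and that its excess over the ideal value decreases so quickly that $J_{\rm network}$ decreases for sublinear $f$. In [1], the first fact is obtained by inspection and the second is asserted. The report [2, Sec. IV] checks the first numerically and describes it as hard to prove, since the individual modes are not monotone in $n$.

**Original Contribution.** We prove the whole result without using any lemma of [1] or [2]. Convexity and the near-optimal gains, which had proofs there, take a few lines each. For monotonicity we know of no earlier proof, so that step fills a gap and has no predecessor to be compared with. Besides classical trigonometric identities, we import only the textbook link between characteristic roots and exponential decay.

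**Table I. Ingredients of the trade-off.**

| Step | Argument in [1], [2] | Argument here |
|---|---|---|
| Stability and variance | Quoted from [3] | Derived by the classical method |
| Convexity | Three-case sign analysis | Partial fractions |
| Near-optimal gains | DFT and an exchange argument | Cauchy–Schwarz on each row |
| Monotonicity of $V$ and $J_{\rm network}$ | Inspection and numerics | One scalar inequality and traces |

**Preview of Key Results.** The near-optimal gain matrix is a multiple of $I-P_n$, where $P_n$ averages over $n$ hops. We compare consecutive architectures one frequency at a time. At a single frequency the cost may increase with $n$, but the increase is bounded by a cubic polynomial in the eigenvalues of $P_n$ and $P_{n+1}$. Summing this polynomial over the frequencies amounts to counting closed walks of length two and three.

**Paper Outline.** Section II fixes the model. Sections III and IV derive the variance and the gains, and Section V proves the trade-off. Section VI shows that long delays also penalize dense architectures for the other agent models of [1]. Section VII concludes, and the Appendix proves two elementary estimates.

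## II. Problem Setup

**Ring Topology.** There are $N\ge3$ agents, indexed modulo $N$, with scalar states $\bar x_i$. The consensus error is $x=\Omega\bar x$, where $\Omega=I-\mathbf 1\mathbf 1^\top/N$.

**Assumption 1 (Communication model).** For $1\le n<N/2$, each agent uses the measurements of the agents within $n$ hops. The feedback is delayed by $\tau_n=f(n)$, where $f$ is positive and increasing.

We write $m=2n+1$. The architecture is all-to-all when $m=N$. We call $f$ *sublinear* if $f(n)/n$ is nonincreasing. This covers linear delays and every concave $f$ with $f(0)\ge0$.

**Feedback Control.** Let $\mathcal K_n$ be the set of real symmetric matrices $K$ such that $K\mathbf 1=0$ and $K_{il}=0$ whenever $i$ and $l$ are more than $n$ hops apart. It contains the circulant gain matrices of [1], in which $K_{i,i\pm\ell}=-k_\ell$ for $1\le \ell\le n$. The error obeys

$$
dx(t)=-Kx(t-\tau_n)\,dt+\Omega\,d\bar w(t), \tag{II.1}
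$$

where $\bar w$ is a standard Brownian motion and the initial history is deterministic and continuous. We call $K$ *stabilizing* if $\mathbb E\|x(t)\|^2$ is bounded.

**Problem 1.** For each $n$, minimize $\sigma^2(K)=\lim_{t\to\infty}\mathbb E\|x(t)\|^2$ over the stabilizing $K\in\mathcal K_n$.

## III. Continuous-Time Agent Dynamics

**Stability Analysis.** Let $\lambda_2,\dots,\lambda_N$ be the eigenvalues of $K$ on $\mathbf 1^\perp$, and set

$$
g(y)=\frac{1+\sin y}{2y\cos y},\qquad 0<y<\frac\pi2 .
$$

The next result goes back to [3]. We derive it through the classical boundary value problem for the autocovariance, which is also used in [5].

**Proposition 1 (Stability and variance).** *The matrix $K$ is stabilizing if and only if $0<\tau_n\lambda_j<\pi/2$ for all $j\ge2$. In that case,*

$$
\sigma^2(K)=\tau_n\sum_{j=2}^N g(\tau_n\lambda_j). \tag{III.1}
$$

*Proof.* Write $\tau=\tau_n$. An orthogonal change of basis splits (II.1) into scalar equations $d\tilde x=-\lambda\tilde x(t-\tau)\,dt+d\tilde w$. Let $r$ solve $r'(t)=-\lambda r(t-\tau)$, with $r(0)=1$ and $r=0$ at negative times. Then $\tilde x(t)$ is the noise-free solution plus a centered stochastic integral of variance $\int_0^t r^2$.

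Suppose $0<\lambda\tau<\pi/2$. A root of $z=-\lambda e^{-z\tau}$ with $\Re z\ge0$ would satisfy $|z|\le\lambda$. Then $\Re z=-\lambda e^{-\tau\Re z}\cos(\tau\Im z)<0$, a contradiction. So all roots have negative real part, which implies that $r$ and all noise-free solutions decay exponentially [10, Ch. 1]. Thus the mode is stable.

Now take any stable mode. Then $r$ and $r'$ are square integrable on $(0,\infty)$, so $r(t)\to0$. The function $U(t)=\int_{\mathbb R} r(t')r(t'+t)\,dt'$ is even and satisfies $|U|\le U(0)$. Differentiating $U$, and integrating $(r^2)'$ over $(0,\infty)$, gives

$$
U'(t)=-\lambda U(\tau-t)\quad(0\le t\le\tau),\qquad 2\lambda U(\tau)=1,
$$

with one-sided derivatives at the endpoints. Hence $U''=-\lambda^2U$ and $U'(0)=-1/2$, so

$$
U(t)=U(0)\cos\lambda t-\frac{\sin\lambda t}{2\lambda},\qquad 0\le t\le\tau. \tag{III.2}
$$

Since $U'^2+\lambda^2U^2$ is constant and $|U|\le U(0)$, we have $U'\le-1/2$ on $[0,\tau]$. Therefore $\lambda U(t)=-U'(\tau-t)>0$ there. Taking $t=0$ gives $\lambda>0$. Also $\pi/(2\lambda)>\tau$, because the right side of (III.2) is negative at $t=\pi/(2\lambda)$. Finally, (III.2) at $t=\tau$ gives $\int_0^\infty r^2=U(0)=\tau g(\lambda\tau)$. ∎

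**Shape of the Variance.** Let $\beta$ solve $\beta=\cos\beta$, and put

$$
s=\sin\beta,\qquad C^*=g(\beta)=\frac{1+s}{2\beta^2},\qquad a=\frac{(1+s)^2}{4\beta^2}<C^*.
$$

The bounds $1-y^2/2\le\cos y\le1-y^2/2+y^4/24$ give $0.73<\beta<0.74$. Since $s^2=1-\beta^2$, it follows that $2/3<s<0.7$.

**Lemma 1 (Partial fractions).** *The function $g$ is strictly convex, with minimizer $\beta$. For $|d|<1$,*

$$
g(\beta(1-d))=C^*+a\,h(d),\qquad h(d)=\mathbb E\,\frac{d^2}{1-\xi d}. \tag{III.3}
$$

*Here $\xi$ is an auxiliary random variable that equals $1$ with probability greater than $1/2$, otherwise lies in $(-1,1/2)$, and satisfies $0<\mathbb E\xi<1/9$.*

*Proof.* We have $g(y)=T(y)/(2y)$ with $T(y)=\cot(\pi/4-y/2)$. Euler's expansion of the cotangent, together with $T(0)=1$, gives

$$
g(y)=\frac1{2y}+\sum_{k\in\mathbb Z}\frac1{p_k(p_k-y)},\qquad p_k=\frac\pi2+2\pi k. \tag{III.4}
$$

Every term is strictly convex on $(0,\pi/2)$.

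From $T'=T/\cos y=(1+T^2)/2$ we obtain, at $y=\beta$,

$$
\beta T=1+s,\qquad \beta T'=T,\qquad \beta^2T''=\beta T^2,\qquad \beta^3T'''=(2+s)\beta T^2 .
$$

Expanding $T(\beta-\beta d)$ and dividing by $2\beta(1-d)$ yields

$$
g(\beta(1-d))=C^*+a\Big(d^2+\frac{1-s}3d^3\Big)+O(d^4). \tag{III.5}
$$

There is no linear term, so $\beta$ is the minimizer.

Substitute $y=\beta(1-d)$ in (III.4). Each term becomes a positive multiple of

$$
\frac1{1-td}=1+td+t^2\frac{d^2}{1-td}.
$$

The first term has $t=1$. The others have $t=\beta/(\beta-p_k)$, which lies in $(-1,1/2)$ because $2\beta<\pi/2$. By (III.5), the constant parts sum to $C^*$ and the linear parts cancel. The remaining weights, divided by $a$, form a probability distribution with mean $(1-s)/3<1/9$. Its mass at $t=1$ is $1/(2\beta a)=2\beta/(1+s)^2>1.46/2.89>1/2$. ∎

We separate the quadratic part of $h$ by writing $h(d)=d^2+R(d)$.

**Lemma 2 (Remainder).**

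*(a) On $[-1/3,1)$ we have $R''\ge-2/9$.*

*(b) On $[-1/4,1/5]$ we have $|R'(d)|\le\frac{13}9d^2$ and $h(d)\le\frac{10}9d^2$.*

*(c) On $[0,1)$ we have $h(d)\ge2d^3$ and $R(d)=d^2W(d)/(1-d)$, where $W$ is nonnegative and nondecreasing. In particular, $R'\ge0$ there.*

*Proof.* See Appendix A. ∎

## IV. Control Design

By Lemma 1, the ideal eigenvalue is $\lambda^*=\beta/\tau_n$. Following [1], we call a gain matrix *near-optimal* if it minimizes $\sum_{j\ge2}(\lambda_j-\lambda^*)^2$. Let $P_n$ have entries $1/m$ for pairs of agents at distance at most $n$, diagonal included, and zero elsewhere.

**Proposition 2 (Near-optimal gains).** *The unique near-optimal matrix in $\mathcal K_n$ is $\tilde K_n=\lambda^*(I-P_n)$. That is, $k_\ell=\lambda^*/(2n+1)$ for $\ell=1,\dots,n$.*

*Proof.* The objective equals $\|\lambda^*I-K\|_F^2-(\lambda^*)^2$. Each row of $\lambda^*I-K$ has $m$ admissible entries, and they sum to $\lambda^*$. By Cauchy–Schwarz, its norm is smallest exactly when these entries are equal. ∎

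The eigenvalues of $P_n$ on $\mathbf 1^\perp$ are the values of the Dirichlet kernel

$$
D_m(\theta)=\frac1m\sum_{|\ell|\le n}\cos2\ell\theta=\frac{\sin m\theta}{m\sin\theta}
$$

at $\theta_j=\pi j/N$, for $j=1,\dots,N-1$. They lie in $(-1,1)$. Since $2\beta<\pi/2$, the matrix $\tilde K_n$ is stabilizing. Since $D_m(\pi-\theta)=D_m(\theta)$, it suffices to study $0<\theta\le\pi/2$.

**Lemma 3 (Consecutive kernels).** *Let $0<\theta\le\pi/2$, $M=m+2$, $u=D_m(\theta)$, and $v=D_M(\theta)$.*

*(a) If $M\theta<\pi$, then $0<v\le u<1$ and $\dfrac{nu}{1-u}\ge\dfrac{(n+2)v}{1-v}$.*

*(b) If $M\theta\ge\pi$, then $u\ge-1/3$ and $-1/4\le v\le1/5$.*

*Proof.* See Appendix B. ∎

## V. The Centralized-Distributed Trade-Off

Define the performance gap, which does not depend on $f$, by

$$
G(n)=a\sum_{j=1}^{N-1}h\big(D_{2n+1}(\theta_j)\big),
$$

and put $V(n)=(N-1)C^*+G(n)$. In the notation of [1, Sec. V-A], $V(n)=\sum_j\tilde C_j^*(n)$.

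**Theorem 1 (Trade-off).** *Consider single integrators on a ring under Assumption 1. The near-optimal gains yield the variance*

$$
J_{\rm tot}(n)=f(n)V(n)=\underbrace{f(n)G(n)}_{J_{\rm network}(n)}+\underbrace{(N-1)C^*f(n)}_{J_{\rm latency}(n)}. \tag{V.1}
$$

*(i) We have $G(n)\ge0$, with equality exactly for the all-to-all architecture.*

*(ii) The sequence $nG(n)$ is strictly decreasing. Hence $V$ is strictly decreasing. If $f$ is sublinear, then $J_{\rm network}$ is strictly decreasing, while $J_{\rm latency}$ is increasing.*

*(iii) If $f(n)/f(1)>V(1)/((N-1)C^*)$, then the nearest-neighbor controller $\tilde K_1$ has smaller variance than every stabilizing controller in $\mathcal K_n$.*

*Proof.* Equations (III.1) and (III.3) give (V.1). The function $h$ is positive except at $0$, and the squared eigenvalues of $P_n$ on $\mathbf 1^\perp$ sum to $N/m-1$. This proves (i). Since $g\ge C^*$, every stabilizing controller with delay $\tau_n$ has variance at least $J_{\rm latency}(n)$, as observed in [5]. This proves (iii).

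For (ii), suppose $M=m+2\le N$. Let $u,v$ be as in Lemma 3, and put $\kappa=2n/m\ge2/3$. We claim that, at every frequency,

$$
n\,[R(u)-R(v)]+\frac n9(u-v)^2+\frac{32}9\kappa\,v^2(1-v)\ \ge\ h(v). \tag{V.2}
$$

*Low frequencies, $M\theta<\pi$.* Lemmas 2(c) and 3(a) give

$$
nR(u)=uW(u)\frac{nu}{1-u}\ \ge\ vW(v)\frac{(n+2)v}{1-v}=(n+2)R(v).
$$

As $32\kappa/9>2$, the left side of (V.2) is at least

$$
2R(v)+2v^2(1-v)=2h(v)-2v^3\ge h(v).
$$

*High frequencies, $M\theta\ge\pi$.* Put $c=\cos(2(n+1)\theta)$. Then $Mv=mu+2c$, that is, $n(u-v)=\kappa(v-c)$. By Lemmas 3(b) and 2(a), Taylor's formula bounds the sum of the first two terms of (V.2) from below by $\kappa R'(v)(v-c)$.

If $v\ge0$, then $R'(v)\ge0$ and $v-c\ge-(1-v)$. If $v<0$, then $|v-c|\le1-v$. In both cases, Lemma 2(b) gives $R'(v)(v-c)\ge-\frac{13}9v^2(1-v)$. The left side of (V.2) is therefore at least

$$
\frac{19}9\kappa\,v^2(1-v)\ \ge\ \frac{19}9\cdot\frac23\cdot\frac45\,v^2\ \ge\ \frac{10}9v^2\ \ge\ h(v).
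$$

*Summing over frequencies.* Since $h(d)=d^2+R(d)$, inequality (V.2) can be rewritten as

$$
nh(u)-(n+1)h(v)\ \ge\ 2nv(u-v)+\frac89\Big[n(u-v)^2-4\kappa\,v^2(1-v)\Big]. \tag{V.3}
$$

The right side vanishes at $u=v=1$, the eigenvalue pair of $\mathbf 1$. Its sum over $\theta_1,\dots,\theta_{N-1}$ is thus a combination of the traces

$$
\operatorname{tr}P_n^2=\frac Nm,\qquad \operatorname{tr}P_nP_{n+1}=\operatorname{tr}P_{n+1}^2=\frac NM,\qquad \operatorname{tr}P_{n+1}^3>\frac{3N}{4M}.
$$

For the last bound, note that the number of integer triples in $[-n-1,n+1]^3$ with sum zero is $\sum_{|\ell|\le n+1}(M-|\ell|)=(3M^2+1)/4$. Each is a closed walk of weight $M^{-3}$ from any given agent, and walks that wind around the ring only add to the trace.

Consequently,

$$
\sum v(u-v)=0,\qquad n\sum(u-v)^2=\frac{\kappa N}M,\qquad 4\sum v^2(1-v)<\frac NM .
$$

The right side of (V.3) has a positive sum, so $nG(n)>(n+1)G(n+1)$. The remaining claims follow from $J_{\rm network}(n)=\frac{f(n)}n\cdot nG(n)$. ∎

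**Remark 1 (Exactly optimal gains).** The substitution $K\mapsto\tau_nK$ in (III.1) shows that the optimal value of Problem 1 is $f(n)V^*(n)$, with $V^*$ independent of $f$. The sets $\mathcal K_n$ are nested, so $V^*$ is nonincreasing. Part (iii) also holds for these gains, because $V^*(1)\le V(1)$. As in [1], the additive trade-off in part (ii) concerns the near-optimal gains only.

### A. Location of the Best Architecture

The same lemmas make "fast enough" explicit and show that the minimizer can be nontrivial. They are not needed again for Theorem 1.

**Corollary 1.** *In the setting of Theorem 1,*

$$
\max\Big\{1,\frac{N+1}{5n(n+1)}\Big\}\le\frac{J_{\rm tot}(n)}{J_{\rm latency}(n)}<1+\frac{N+1}{2n(n+1)}. \tag{V.4}
$$

*Hence part (iii) applies whenever $f(n)\ge(N+5)f(1)/4$. If $f(n)\propto n$, then:*

*(a) for odd $N\ge7$, the controller $\tilde K_1$ outperforms every stabilizing all-to-all controller;*

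*(b) for $N\ge5$, every minimizer $n^*$ of $J_{\rm tot}$ satisfies $\sqrt N/10-1<n^*<2\sqrt N$.*

*Proof.* We use the identity $\sum_{j=1}^{N-1}1/\sin^2\theta_j=(N^2-1)/3$. Let $d=D_m(\theta)$ with $0<\theta\le\pi/2$. By (III.3), $h(d)\le d^2/(1-|d|)$.

If $m\theta<\pi$, repeated use of Lemma 3(a) gives

$$
n(n+1)h(d)\le n(n+1)\frac d{1-d}\le\frac{2D_3(\theta)}{1-D_3(\theta)}\le\frac3{2\sin^2\theta}.
$$

Otherwise $|d|\le1/(m\sin\theta)\le1/2$. Then $h(d)\le2/(m\sin\theta)^2$, and the same bound on $n(n+1)h(d)$ holds. Summing and using $a<C^*$ gives the upper bound in (V.4).

For the lower bound we argue as in the delay-free estimates of [6]. We have

$$
1-d=\frac4m\sum_{\ell=1}^n\sin^2\ell\theta\le\frac23n(n+1)\sin^2\theta .
$$

Since $g(y)\ge1/(2y)$, this gives $V(n)\ge(N^2-1)/(4\beta n(n+1))$. Now use $4\beta C^*<5$ and $G\ge0$.

The threshold for part (iii) is the upper bound in (V.4) at $n=1$. Claim (a) follows because $(N-1)/2\ge(N+5)/4$ for $N\ge7$. For (b), rescale so that $J_{\rm latency}(n)=n$. Then (V.4) gives $J_{\rm tot}(\lfloor\sqrt N\rfloor)<2\sqrt N$, whereas $J_{\rm tot}(n^*)\ge\max\{n^*,(N+1)/(5(n^*+1))\}$. ∎

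## VI. Double-Integrator and Discrete-Time Agent Dynamics

For the remaining models and for general graphs, the trade-off curves in [1] are numerical. The qualitative conclusion for fast-growing delays follows from the classical minimum-variance observation that feedback cannot act on noise younger than the delay [11].

**Agent Models.** On any undirected graph, let $K$ be symmetric with $K\mathbf 1=0$. A mode with eigenvalue $\lambda$, delay $\tau$, and unit white noise obeys one of the following:

1. the continuous-time single integrator of Section III;
2. $\tilde x''(t)=-\eta\tilde x'(t)-\eta\lambda\tilde x(t-\tau)+\tilde w'(t)$;
3. $\tilde x_{k+1}=\tilde x_k-\lambda\tilde x_{k-\tau}+\tilde w_k$;
4. $\tilde x_{k+1}=\tilde x_k+\tilde z_k$ and $\tilde z_{k+1}=(1-\eta)\tilde z_k-\eta\lambda\tilde x_{k-\tau}+\tilde w_k$.

In discrete time, $\tau$ is an integer. In all cases, $\sigma^2$ sums the variances of the $N-1$ modes $\tilde x$.

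**Proposition 3 (Latency floor).** *In model 2, restrict the derivative gain to $0<\eta\le\bar\eta$. In each model there is $c_0>0$, independent of $K$, $\eta$, and $\tau$, such that $\sigma^2\ge c_0(N-1)(\tau-1)$ for every stabilizing controller. Thus any given stabilizing nearest-neighbor controller outperforms all $n$-hop controllers once $\tau_n$ is large enough.*

*Proof.* The variance of a mode is at least the energy of its impulse response $r$ before feedback arrives. In models 1 and 3, $r=1$ on $[0,\tau]$. In model 2, $r(t)=\int_0^te^{-\eta t'}dt'\ge e^{-\bar\eta}$ for $1\le t\le\tau$.

In model 4, counting from the first nonzero sample, $r_k=\sum_{i=0}^k(1-\eta)^i$ for $k\le\tau+1$. So for $k\le\tau$,

$$
r_{k+1}-(1-\eta)r_k=1,\qquad r_{k+1}-r_k=(1-\eta)^{k+1}.
$$

The first identity if $|1-\eta|\le1$, and the second otherwise, gives $|r_k|+|r_{k+1}|\ge1$. Hence $\sum_k r_k^2\ge\tau/4$. ∎

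## VII. Conclusion and Future Research

For continuous-time single integrators on a ring with near-optimal gains, the trade-off of [1] reduces to the scalar inequality (V.2) and the traces of averaging matrices. The proof covers every ring size and every increasing sublinear delay, including the linear one. We have not shown that $J_{\rm network}$ decreases for exactly optimal gains, for other graphs, or for the other agent models. Those questions are left for future work.

## Appendix

### A. Proof of Lemma 2

Write $\mu=\mathbb E\xi\in(0,1/9)$, and recall that $|\xi|\le1$.

(a) The tangent bound $(1-z)^{-3}\ge1+3z$ for $z<1$ gives

$$
h''(d)=2\,\mathbb E(1-\xi d)^{-3}\ge2+6\mu d\ge2-\tfrac29 .
$$

(b) From (III.3),

$$
\frac{h(d)}{d^2}=1+\mu d+\mathbb E\frac{\xi^2d^2}{1-\xi d}\le1+\frac1{36}+\frac1{12}=\frac{10}9 .
$$

Differentiating $R(d)=\mathbb E[\xi d^3/(1-\xi d)]$ gives

$$
\frac{R'(d)}{d^2}=3\mu+d\,\mathbb E\Big[\xi^2\Big(\frac3{1-\xi d}+\frac1{(1-\xi d)^2}\Big)\Big].
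$$

The expectation is nonnegative and at most $3/(1-|d|)+1/(1-|d|)^2$. On $[-1/4,1/5]$, the second term therefore lies in $[-13/9,17/16]$. Finally, $0<3\mu<1/3$ and $1/3+17/16<13/9$.

(c) The mass at $\xi=1$ gives $h(d)\ge d^2/(2(1-d))\ge2d^3$. Next,

$$
W(d)=\mathbb E\frac{\xi d(1-d)}{1-\xi d},\qquad W'(d)=1-\mathbb E\frac{1-\xi}{(1-\xi d)^2}.
$$

The last integrand vanishes for $\xi=1$. It is at most $1-\xi\le2$ for $\xi\le0$, and at most $1/(1-\xi)\le2$ for $0<\xi<1/2$. Since $\xi\ne1$ has probability less than $1/2$, we get $W'\ge0$. Also $W(0)=0$. ∎

### B. Proof of Lemma 3

(a) The function

$$
\Phi(y)=\frac{\sqrt y}{\sin\sqrt y}=\prod_{k\ge1}\Big(1-\frac y{k^2\pi^2}\Big)^{-1}
$$

has nonnegative Taylor coefficients, so it is convex on $[0,\pi^2)$. Both $u$ and $v$ lie in $(0,1)$, and

$$
\frac{1/D_m(\theta)-1}{m^2-1}=\frac{\theta^2}{\Phi(\theta^2)}\cdot\frac{\Phi(m^2\theta^2)-\Phi(\theta^2)}{m^2\theta^2-\theta^2}.
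$$

The chord slope on the right does not decrease when $m$ is replaced by $M$. Since $m^2-1=4n(n+1)$ and $M^2-1=4(n+1)(n+2)$, the stated inequality follows. It implies $u\ge v$.

(b) Let $q\le p$ be positive odd integers. If $p\theta\ge q\pi/2$, then $\sin\theta\ge2\theta/\pi$ gives $|D_p(\theta)|\le1/q$. Otherwise, $\varphi=p\theta/q$ lies in $[\theta,\pi/2)$, and concavity of the sine gives $p\sin\theta\ge q\sin\varphi$. In that case $D_p(\theta)$ lies between $0$ and $D_q(\varphi)$.

Take $(p,q)=(m,3)$. Since $D_3(\varphi)=(1+2\cos2\varphi)/3\ge-1/3$, we get $u\ge-1/3$.

Take $(p,q)=(M,5)$. In the first case $|v|\le1/5$. In the second, $\varphi\ge\pi/5$, so $\gamma=\cos2\varphi\in[-1,1/2]$. On this interval, $D_5(\varphi)=(4\gamma^2+2\gamma-1)/5$ lies in $[-1/4,1/5]$. ∎
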